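# Universality of a Kerr Fibre as an Extreme Learning Machine: Limiting Capacities and the Role of Bin Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

An optical fibre followed by a spectrometer is one of the simplest physical learning machines, yet it is not known which functions it can represent. We study this question for the spectrally encoded system of Uma Ramachandran and Massar, described by the nonlinear Schrödinger equation with loss and dispersion. The pulse, the encoding and the fibre are fixed, and only the number of readouts grows. For almost every choice of bin edges and of spectral phase, and at every nonzero power, we prove that the Information Processing Capacity of each even function tends to one, while that of each odd function is zero. If one input is used as a reference, every square integrable function of the others can be approximated. Without dispersion, any incommensurate edges suffice, with no condition beyond a real spectrum. We also show that the spacing matters. With equally spaced bins, a flat spectrum, no dispersion and at least five inputs, an infinite-dimensional space of even functions has zero capacity at all powers.

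## 1. Introduction

Nonlinear propagation in an optical fibre transforms data quickly and without any training. This has made fibres a popular platform for Extreme Learning Machines (ELMs), in which only a final linear layer is fitted [1–4]. Uma Ramachandran and Massar [1] characterized such a system through its Information Processing Capacity (IPC) [5], which measures how well each function of an orthonormal basis can be reconstructed. They found that capacities of higher degree appear as the power increases.

With $K$ readouts the capacities sum to at most $K$, so almost all of them are small. A measurement therefore leaves a basic question open. Is a given capacity small because there are too few readouts, or because the function is absent from the output spectrum altogether?

Existing universality theorems do not decide this. Those for ELMs use more and more independently drawn hidden nodes [6]. The criterion of Savinson et al. [7] concerns a growing number of copies of the input, each with a trainable scale and bias. The results for diffractive processors [8] use a growing set of Fourier features written on the input. A fibre receives one pulse with a fixed number of bins, and all its readouts come from one solution of one equation. The closest work is that of Marcucci, Pierangeli and Conti [9], who proposed that nonlinear waves are universal approximators. They support this with a rank argument for finite data sets and with simulations, in which learning begins above a threshold nonlinearity. To our knowledge, no density theorem has been proved for a fixed fibre, and no obstruction is known beyond symmetries.

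Our first contribution is the limit of every capacity as the number of readouts grows. Reversing the sign of all inputs leaves the power spectrum unchanged. We prove that, for almost every choice of bin edges and spectral phase, this is the only restriction. The result is not perturbative and holds for any loss, dispersion, length and nonzero power.

The proof rests on four-wave mixing. Each bin edge is a singularity of the input spectrum, and mixing creates weaker singularities at combinations of the edges. Unequal spacing keeps these apart, an idea used in optical communications to move mixing products away from the channels [10]. We show that the amplitudes of these singularities are exact monomials in the jumps of the mask. A spectrometer records each monomial only after multiplication by an unknown non-polynomial field. We remove this factor with a form of Laplace's method that holds for arbitrary signed measures.

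Our second contribution is an obstruction. For equal bins, a flat spectrum, no dispersion and at least five inputs, all readouts satisfy a common linear differential equation in the inputs. Infinitely many even functions are then out of reach. In this setting an arbitrarily small displacement of the edges restores universality.

## 2. Principles

### 2.1 Model of the fibre system

We use the model of [1]. An input $u\in[-1,1]^q$ sets the amplitudes $v_j=\operatorname{sign}(u_j)\sqrt{|u_j|}$. These are repeated $r$ times, with $v_{j+q}=v_j$, on bins with edges $e_1<\dots<e_{rq+1}$. Writing $A(z,t)=\int a(z,\omega)e^{-i\omega t}d\omega$, the input spectrum is

$$a(0,\omega)=s(\omega)\,\Big(h*\sum_{k=1}^{rq}v_k\mathbf 1_{[e_k,e_{k+1})}\Big)(\omega).\tag{1}$$

The laser spectrum $s$ is smooth and nowhere zero, and its scale sets the power. We take the flat-top instrument filter to be $h=\delta^{-1}\mathbf 1_{[-\delta/2,\delta/2]}$, with $\delta$ smaller than every bin width. The value $\delta=0$ means that there is no filter. Until Section 7 we assume

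$$q\ge2,\qquad r(q-1)\ge 2q+2.\tag{2}$$

Both configurations of [1], $(q,r)=(2,10)$ and $(5,4)$, satisfy this condition.

The pulse propagates according to

$$\partial_zA=-\frac\alpha2A+i\frac{\beta_2}{2}\partial_t^2A+i\gamma|A|^2A,\qquad 0\le z\le L,\tag{3}$$

with $\alpha\ge0$, $\beta_2\in\mathbb R$, $\gamma\neq0$ and $L>0$. We put $L_{\rm eff}=\int_0^Le^{-\alpha z}dz$.

The initial pulse lies in every Sobolev space $H^l$. By the standard theory [11], the solution exists on $[0,L]$ and is bounded in every $H^l$, uniformly for bounded $v\in\mathbb R^q$. Loss does not affect this. Indeed $\|A(z)\|_2=e^{-\alpha z/2}\|A(0)\|_2$, and for $\beta_2\ne0$ the Gagliardo–Nirenberg inequality gives $|H'|\le C(1+|H|)$ for the Hamiltonian $H$. For $\beta_2=0$ the solution is explicit:

$$A(L,t)=e^{-\alpha L/2}A(0,t)\exp\big(i\gamma L_{\rm eff}|A(0,t)|^2\big).\tag{4}$$

It is convenient to label inputs by the jumps of the mask,

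$$x_1=v_1,\qquad x_j=v_j-v_{j-1}\quad(2\le j\le q).$$

The map $u\mapsto x$ is an odd homeomorphism onto its image, and we use it to identify functions and measures in the two variables. Let

$$Z=\{x_1\cdots x_q=0\}=\{u_1=0\}\cup\bigcup_{j\ge2}\{u_j=u_{j-1}\}.$$

The output field $F_x(\omega)=a(L,\omega)$ is odd in $x$. The power spectrum $S_x=|F_x|^2$ is even.

**Proposition 2.1.** *The map $x\mapsto F_x$ is real analytic from $\mathbb R^q$ to the bounded functions of $\omega$ with the supremum norm.*

*Proof.* The Duhamel form of (3) is a real polynomial equation in $C([0,L];H^1)$. Its linearization is the identity minus a Volterra operator, hence invertible. By the analytic implicit function theorem, $A$ depends analytically on $x$ in this space. So does $|A|^2A$ in $C([0,L];L^1)$. The Fourier transform of Duhamel's formula gives the claim. ∎

In particular, $\operatorname{Re}F_x(\omega)$ and $\operatorname{Im}F_x(\omega)$ extend holomorphically near each real $x$, with a neighbourhood and a bound independent of $\omega$.

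### 2.2 Readouts and limiting capacity

A spectrometer with response $\chi$, tuned to a frequency $\nu\in\Omega$, measures

$$X_\nu(x)=\int\chi(\nu-\omega)S_x(\omega)\,d\omega .$$

Either $\chi$ is a Gaussian and $\Omega$ is any open interval, or $\chi\ne0$ is bounded with compact support and $\Omega=\mathbb R$. The resolution stays fixed.

Choose a sequence $\nu_1,\nu_2,\dots$ dense in $\Omega$. Let $X^{(K)}$ consist of the constant function and $X_{\nu_1},\dots,X_{\nu_K}$. The spectral readouts may carry additive noises that are centred, independent of the input, mutually uncorrelated and of bounded variance. For an input distribution $p$ and a nonzero target $y\in L^2(p)$, the capacity is

$$C(y,X^{(K)})=1-\frac{\min_WE[(y-W\cdot X^{(K)})^2]}{E[y^2]}.$$

It is nondecreasing in $K$. We denote its limit by $C_\infty(y)$.

We call a finite real signed measure $\mu$ on the inputs *invisible* if

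$$\int S_x(\omega)\,d\mu(x)=0\quad\text{for almost every }\omega .$$

**Proposition 2.2.** *Let $\mathcal X$ be the closed span in $L^2(p)$ of the constant and the noiseless $X_\nu$, $\nu\in\Omega$. Then $C_\infty(y)=\|P_{\mathcal X}y\|^2/\|y\|^2$. Moreover, $\mu$ annihilates all these $X_\nu$ if and only if it is invisible.*

*Proof.* Noise adds a nonnegative term to the mean squared error, which gives the upper bound on $C_\infty$. Conversely, $X_\nu$ is continuous in $\nu$. It is therefore a mean square limit of averages of many noisy readouts with centres near $\nu$. This gives the lower bound.

Put $S_\mu=\int S_x\,d\mu\in L^1$. If $\chi*S_\mu$ vanishes on $\Omega$, then it vanishes on $\mathbb R$, by analyticity in the Gaussian case. The Fourier transform of $\chi$ has at most isolated zeros, so $S_\mu=0$. The converse is immediate. ∎

### 2.3 Bin edges

The input spectrum is smooth outside the set of breakpoints $\Xi=\{e_k\pm\delta/2\}$. We call the edges *incommensurate* if

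$$c\in\mathbb Z^{rq+1},\quad\sum c_k=0,\quad\sum c_ke_k\in\delta\mathbb Z\qquad\Longrightarrow\qquad c=0 .$$

Almost all edges have this property. We shall use the edges indexed by

$$\mathcal I=\{1\}\cup\{k\le rq:\ k\not\equiv1 \bmod q\}.$$

For $k\in\mathcal I$, the unfiltered mask jumps at $e_k$ by $x_{j(k)}$, where $j(k)\in\{1,\dots,q\}$ is congruent to $k$ modulo $q$. Set

$$\varsigma_2=-1,\qquad\varsigma_k=1\ \ (k\ne2),\qquad\xi_k=e_k+\varsigma_k\delta/2,\qquad\theta_k=\arg s(\xi_k).$$

The laser enters our hypotheses only through the finitely many phases $\theta=(\theta_k)_{k\in\mathcal I}$.

## 3. Limiting capacities

**Theorem 3.1.** *Fix $q,r$ satisfying (2), and fix $\delta,\alpha,\beta_2,L$. The conclusions below hold in each of the following cases.*

*(a) For almost every choice of edges, and then for almost every $\theta$, they hold for every laser spectrum with these phases and every $\gamma\ne0$.*

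*(b) If $\beta_2=0$, they hold for all incommensurate edges, every real $s$ and every $\gamma\neq0$.*

*The conclusions are:*

1. *If $p$ is symmetric under $u\mapsto-u$ and $p(Z)=0$, then*
$$C_\infty(y)=\frac{\|y_{\rm even}\|^2}{\|y\|^2},\qquad y_{\rm even}(u)=\tfrac12\big(y(u)+y(-u)\big).$$
2. *If $p(Z)=0$ and $u_1>0$ almost surely, then $C_\infty(y)=1$ for every $y$.*
3. *Every continuous even function vanishing on $Z$ is a uniform limit of linear combinations of noiseless readouts.*
4. *Given $N$ inputs outside $Z$, no two equal or opposite, there are $N$ noiseless readouts that interpolate arbitrary labels on them.*

We make three remarks.

(i) For uniform inputs, a product of Legendre polynomials has limiting capacity $1$ if its total degree is even, and $0$ otherwise. The capacity matrix of [1] thus converges to a checkerboard. Fixing $u_1=1$ gives universal approximation in the remaining inputs.

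(ii) Case (a) includes the sech spectrum of [1] multiplied by $e^{i\vartheta(\omega)}$, for almost every real polynomial $\vartheta$ of degree less than $|\mathcal I|$. The polynomial and the departure from equal spacing can both be arbitrarily small. Case (b) includes the sech spectrum itself.

(iii) The exceptional set does not depend on the power. In this model there is therefore no threshold nonlinearity for exact interpolation. The threshold reported in [9] was found numerically, for a different encoding and readout.

We use the duality argument familiar from Cybenko's theorem [12] to reduce the theorem to one statement.

**Proposition 3.2.** *In cases (a) and (b), every even invisible measure is concentrated on $Z$.*

*Proof of Theorem 3.1 from Proposition 3.2.* Since $S_x$ is even, the even part of an invisible measure is invisible.

If $y\perp\mathcal X$, then $y\,p$ is invisible. In the setting of 1 this forces $y_{\rm even}=0$, so $\mathcal X$ is the whole even subspace. In the setting of 2, the even part of $y\,p$ equals $y\,p/2$ on $\{u_1>0\}$, so $y=0$.

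For 3, every measure that annihilates the readouts also annihilates the target, and the Hahn–Banach theorem applies. For 4, no nonzero combination of the $N$ point masses is invisible. The vectors of readout values therefore span $\mathbb R^N$. ∎

Sections 4 to 6 prove Proposition 3.2. The edges are incommensurate throughout these sections.

## 4. Singularities of the output spectrum

### 4.1 General structure

We denote by $[f]_\xi$ the jump of $f$ at $\xi$. Put $\rho=1$ if $\delta=0$ and $\rho=2$ if $\delta>0$, so that the first derivative of (1) that can jump has order $\rho-1$. Let $\Lambda(\omega)=-\alpha/2-i\beta_2\omega^2/2$.

For $j\ge1$ and $\xi\in\mathbb R$, define $b_{j,\xi}(z)$ by $b_{j,\xi}(0)=[\partial_\omega^{j-1}a(0,\cdot)]_\xi$ and

$$
\begin{aligned}
b_{j,\xi}'={}&\Lambda(\xi)b_{j,\xi}-i\beta_2\Big((j-1)\xi\, b_{j-1,\xi}+\tbinom{j-1}{2}b_{j-2,\xi}\Big)\\
&+i\gamma\sum_{\substack{j_1+j_2+j_3=j\\ \eta_1-\eta_2+\eta_3=\xi}}(-1)^{j_2}\,b_{j_1,\eta_1}\overline{b_{j_2,\eta_2}}\,b_{j_3,\eta_3}.
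\end{aligned}\tag{5}
$$

Coefficients with index $j\le0$ are zero. The system is triangular in $j$, and its solutions are polynomials in $x$. Induction on $j$ gives the following support property:

$$b_{j,\xi}=0\ \text{ unless $\xi$ is an alternating sum of an odd number $k\le j/\rho$ of breakpoints.}\tag{6}$$

In particular, all sums in (5) are finite.

**Proposition 4.1.** *For every $J\ge1$, the function $F_x$ is piecewise $C^{J-1}$, with a finite set of singular points independent of $x$. Its derivatives of order less than $J$ are bounded, uniformly for bounded $x$. For $j\le J$ we have $[\partial_\omega^{j-1}F_x]_\xi=b_{j,\xi}(L)$.*

Spectral jumps correspond to power-law tails in time. We construct these tails formally and then estimate the remainder. Gonzalez [13] uses this scheme for non-oscillating tails.

*Proof.* Take $\phi\in C_c^\infty$ equal to $1$ near $0$. Let $T_{j,\xi}(t)$ be the pulse with spectrum

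$$\mathbf 1_{\omega\ge\xi}\,\frac{(\omega-\xi)^{j-1}}{(j-1)!}\,\phi(\omega-\xi).$$

It is smooth, and for $|t|\ge1$ it equals $(it)^{-j}e^{-i\xi t}$ plus a Schwartz function. Modulo Schwartz functions we therefore have

$$\partial_t^2T_{j,\xi}\equiv-\xi^2T_{j,\xi}-2j\xi T_{j+1,\xi}-j(j+1)T_{j+2,\xi},$$

$$T_{j_1,\eta_1}\overline{T_{j_2,\eta_2}}\,T_{j_3,\eta_3}\equiv(-1)^{j_2}T_{j_1+j_2+j_3,\ \eta_1-\eta_2+\eta_3}.$$

Let $\Sigma^J$ be the space of $f$ with $(1+|t|)^J\partial_t^lf\in L^2$ for all $l$. It contains $T_{j,\xi}$ for $j>J$. By (5), the function $A^J=\sum_{j\le J}\sum_\xi b_{j,\xi}T_{j,\xi}$ solves (3) up to an error $\mathcal E$ that is bounded in $\Sigma^J$. The difference $D=A-A^J$ satisfies

$$\partial_zD=-\frac\alpha2D+i\frac{\beta_2}2\partial_t^2D+i\gamma(A+A^J)\bar A\,D+i\gamma(A^J)^2\bar D-\mathcal E .$$

The coefficients are bounded together with all their $t$-derivatives. The spectrum of $D(0)$ is compactly supported, piecewise smooth and $C^{J-1}$, so $D(0)\in\Sigma^J$.

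Use the bounded weight $W=\min(1+|t|,M)$. For $1\le k\le J$, one integration by parts gives

$$\frac{d}{dz}\|W^k\partial_t^lD\|_2^2\le C\Big(\|W^{k-1}\partial_t^{l+1}D\|_2^2+\sum_{l'\le l}\|W^k\partial_t^{l'}D\|_2^2+\|W^k\partial_t^l\mathcal E\|_2^2\Big),$$

with $C$ independent of $M$. The norms with $k=0$ are bounded for all $l$. Induction on $k$, Gronwall's inequality and the limit $M\to\infty$ show that $D(L)$ is bounded in $\Sigma^J$, uniformly for bounded $x$.

The spectrum of $D(L)$ is then bounded in $H^J$, hence in $C^{J-1}$. All jumps of order less than $J$ come from $A^J(L)$, and they have the stated values. ∎

Taking $J=1$ shows that $F_x$ is continuous outside $\Xi$.

### 4.2 Monomials at the mixing frequencies

For $n\in\mathbb N_0^{\mathcal I}$ put $|n|=\sum n_k$, and define the linear maps

$$Q(n)=\sum_k\varsigma_kn_k,\qquad\omega_n=\sum_k\varsigma_kn_k\xi_k,\qquad m(n)_j=\sum_{k:\,j(k)=j}n_k .$$

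If $Q(n)=1$, then $|n|=|m(n)|=2n_2+1$.

For $Q(n)=\pm1$, define $c_n(z)$ by

$$c_n'=\Big(-\frac\alpha2-iQ(n)\frac{\beta_2}{2}\omega_n^2\Big)c_n+iQ(n)\sum c_{n'}c_{n''}c_{n'''} .\tag{7}$$

The sum runs over $n'+n''+n'''=n$ with $Q(n')=-Q(n'')=Q(n''')=Q(n)$. The initial value is $1$ if $|n|=1$ and $0$ otherwise. These coefficients depend on neither $s$ nor $\gamma$.

**Proposition 4.2.** *For almost all edges, and for all edges if $\beta_2=0$, we have $c_n(L)\ne0$ whenever $Q(n)=1$. For such incommensurate edges put*

$$\psi_n=\arg c_n(L)+\sum_k\varsigma_kn_k\theta_k .$$

*Then every invisible measure satisfies*

$$\int x^{m(n)}\operatorname{Re}\big(e^{-i\psi_n}F_x(\omega_n)\big)\,d\mu(x)=0\qquad\text{whenever }Q(n)=1,\ |n|\ge3.\tag{8}$$

*In case (b), $\psi_n\equiv n_2\pi/2\pmod\pi$.*

*Proof.* *Nonvanishing.* Suppose that the dispersive term in (7) is absent. The formal series $U=\sum_{Q(n)=1}c_n\zeta^n$ and $V=\sum_{Q(n)=-1}c_n\zeta^n$ then satisfy

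$$U'=-\tfrac\alpha2U+iU^2V,\qquad V'=-\tfrac\alpha2V-iV^2U .$$

The initial values are $U_0=\sum_{k\ne2}\zeta_k$ and $V_0=\zeta_2$. Hence $U(L)=e^{-\alpha L/2}U_0\exp(iL_{\rm eff}U_0V_0)$, which gives

$$c_n(L)=e^{-\alpha L/2}(iL_{\rm eff})^{n_2}\frac{(n_2+1)!}{\prod_kn_k!}\neq0 .\tag{9}$$

This proves both claims about $\beta_2=0$. For general $\beta_2$, equation (7) defines $c_n(L)$ as an entire function of $(\xi_k)$, whose value at the origin is (9). Its real zero set is null, and there are countably many $n$.

*Unique representation.* Let $Q(n)=\pm1$. Note that

$$\omega_n=\sum\varsigma_kn_ke_k+|n|\delta/2 .$$

Suppose that $\omega_n$ is a signed sum of at most $|n|$ breakpoints, with signs adding up to $Q(n)$. By incommensurability, the net coefficient of $e_k$ is $\varsigma_kn_k$. There are thus exactly $|n|$ terms, of which $n_k$ belong to edge $k$ and have sign $\varsigma_k$. If $\delta>0$, the coefficient of $\delta$ forces each of these terms to be $\varsigma_k\xi_k$. The defining representation of $\omega_n$ is therefore the only one.

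*The leading jump.* By (6) and uniqueness, $b_{j,\,Q(n)\omega_n}=0$ for $j<\rho|n|$. Set

$$B_n=b_{\rho|n|,\,\omega_n}\quad\text{if }Q(n)=1,\qquad B_n=(-1)^\rho\,\overline{b_{\rho|n|,\,-\omega_n}}\quad\text{if }Q(n)=-1 .$$

Consider (5) at $j=\rho|n|$ and $\xi=Q(n)\omega_n$. The terms with indices $j-1$ and $j-2$ vanish. By (6), each nonzero cubic term yields a representation of $\omega_n$ with at most $|n|$ breakpoints. By uniqueness, it corresponds to exactly one splitting $n=n'+n''+n'''$, with $(j_1,j_2,j_3)=\rho(|n'|,|n''|,|n'''|)$.

Thus the $B_n$ satisfy (7) with the cubic term multiplied by $\gamma$. They vanish initially for $|n|>1$. For the $k$th unit vector, the initial value is a nonzero real constant times $e^{i\varsigma_k\theta_k}x_{j(k)}$. By induction on $|n|$,

$$B_n(L)=\kappa_ne^{i\psi_n}x^{m(n)}\qquad(Q(n)=1),$$

where $\kappa_n$ is a nonzero real constant.

*The power spectrum.* Let $|n|\ge3$. The derivatives of $F_x$ of order less than $\rho|n|-1$ are continuous at $\omega_n$. Leibniz's rule gives

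$$\big[\partial_\omega^{\rho|n|-1}S_x\big]_{\omega_n}=2\kappa_n\,x^{m(n)}\operatorname{Re}\big(e^{-i\psi_n}F_x(\omega_n)\big).$$

The uniform bounds of Proposition 4.1 allow us to differentiate $\int S_x\,d\mu=0$ and take one-sided limits under the integral. This proves (8). ∎

For example, take $q=2$ and $\delta=0$. The second derivative of the output field then jumps at $e_1-e_2+e_4$ by a constant multiple of $v_1(v_2-v_1)^2$. This is exact at every power.

## 5. Distribution of the mixing frequencies

Because the inputs are repeated, one monomial appears at many frequencies. We now show that, for monomials of high degree, both the frequency and the phase in (8) can be prescribed approximately. From here on, $\|\cdot\|$ denotes the Euclidean norm of a vector.

**Proposition 5.1.** *Fix edges as in Proposition 4.2. There is a nonempty open cone $\mathcal C\subset(0,\infty)^q$ such that the following holds for almost every $\theta$, and also in case (b).*

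*Let $\tau_i\in\mathbb R^q$ and $N_i\to\infty$ satisfy $\tau_i/N_i\to d\in\mathcal C$. Let $\mathsf p\in\{0,1\}^q$ have odd sum, and let $\omega\in\mathbb R$ and $\psi\in\{0,\pi/2\}$. Then for large $i$ there are $n^{(i)}\in\mathbb N_0^{\mathcal I}$ with $Q(n^{(i)})=1$ such that*

$$m(n^{(i)})\equiv\mathsf p\ (\mathrm{mod}\ 2),\qquad m(n^{(i)})-\tau_i\in[0,4]^q,\qquad\omega_{n^{(i)}}\to\omega,\qquad\psi_{n^{(i)}}\to\psi\ (\mathrm{mod}\ \pi).$$

*Proof.* *The cone.* Extend $m$, $Q$ and $n\mapsto\omega_n$ linearly to $\mathbb R^{\mathcal I}$. The edges $2$ and $q+2$ carry the same variable and have opposite signs. Hence $(m,Q)$ maps $\mathbb Z^{\mathcal I}$ onto the lattice $\{Q\equiv\sum_jm_j \bmod 2\}$.

Its kernel $\Gamma$ has rank $|\mathcal I|-q-1\ge2$. By incommensurability, $n\mapsto\omega_n$ is injective on $\Gamma$, so the image of $\Gamma$ is dense in $\mathbb R$. It follows that $(m,Q,\omega):\mathbb R^{\mathcal I}\to\mathbb R^{q+2}$ is onto. By (2), its kernel $\mathcal N$ has dimension $r(q-1)-q-1\ge q+1$.

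Since $\xi_1<\xi_2<\xi_{q+2}$, the point $\xi_2$ is an average of the other $\xi_k$ with strictly positive weights. This gives a strictly positive vector $n^0$ with $Q(n^0)=\omega_{n^0}=0$. Choose a linear right inverse $\ell$ of $m$, with values in $\{Q=\omega=0\}$ and with $\ell(m(n^0))=n^0$. For small $c>0$,

$$\mathcal C=\{m:\ \min_k\ell(m)_k>c\|m\|\}$$

is a nonempty open cone in the positive orthant.

*Counting.* Fix an open interval $I$, and let $m\in\mathcal C$ be an integer vector with odd sum. We claim that each point of $\ell(m)+\mathcal N$ lies within a distance $R_I$, independent of $m$, of an integer vector $n$ satisfying

$$m(n)=m,\qquad Q(n)=1,\qquad\omega_n\in I.\tag{10}$$

First round the coordinates. Then add a bounded integer vector to obtain the two equalities. The frequency now lies in a fixed compact interval. By density and compactness, one of finitely many elements of $\Gamma$ moves it into $I$. This proves the claim.

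Apply it to a maximal $3R_I$-separated set in the ball of $\ell(m)+\mathcal N$ with centre $\ell(m)$ and radius $c\|m\|/2$. For large $m$ we obtain at least $c_I\|m\|^{q+1}$ distinct solutions of (10), all with positive coordinates.

*Phases.* Draw $\theta$ uniformly. Distinct vectors $(\varsigma_kn_k)$ with coordinate sum $1$ are linearly independent. The phases $\psi_n$ are therefore uniform and pairwise independent. By Chebyshev's inequality, the probability that no solution of (10) has its phase in a given arc is $O(\|m\|^{-q-1})$.

This bound is summable over $m\in\mathbb Z^q\setminus\{0\}$. By the Borel–Cantelli lemma, almost every $\theta$ has the following property: for each rational interval and rational arc, all but finitely many of these $m$ admit a solution with phase in the arc. It remains to choose $m\equiv\mathsf p$ in $\tau_i+[0,2]^q$, and to shrink the interval and the arc slowly with $i$.

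In case (b), replacing $m$ by $m+(2,0,\dots,0)$ increases $n_2$ by one. By Proposition 4.2, one of the two choices gives $\psi_n\equiv\psi\pmod\pi$ exactly. ∎

## 6. Large moments of a signed measure

### 6.1 Laplace's method without positivity

For a positive measure, a monomial of high degree concentrates the integral (8) near one point. An invisible measure has both signs, and cancellations could make the integral much smaller than the usual error terms. The next proposition shows that concentration still takes place along a suitable sequence, provided the test functions are analytic. Selecting this sequence by maximizing against a comparison weight is in the spirit of Wiman–Valiron theory [14].

**Proposition 6.1.** *Let $\boldsymbol\mu\ne0$ be a finite measure on $\mathbb R^q$ with values in a finite-dimensional real Euclidean space. Suppose that each coordinate is bounded above on its support. Let $\mathcal C\subset(0,\infty)^q$ be a nonempty open cone.*

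*Then there exist $w_*\in\operatorname{supp}\boldsymbol\mu$, a real unit vector $\lambda$, a direction $d\in\mathcal C$, and sequences $N_i\to\infty$, $M_i>0$, $\tau_i\in\mathbb R^q$ with $\tau_i/N_i\to d$, such that*

$$\frac1{M_i}\int e^{\tau_i\cdot(w-w_*)}G_i(w)\,d\boldsymbol\mu(w)-G_i(w_*)\lambda\longrightarrow0 .$$

*This holds for every sequence of measurable functions $G_i$ that are uniformly bounded on the support and have uniformly bounded holomorphic extensions to a common neighbourhood of $w_*$.*

*Proof.* *Step 1: choice of the point.* The support function $d\mapsto\max_{w\in\operatorname{supp}\boldsymbol\mu}d\cdot w$ is finite and convex on the open positive orthant. Choose $d\in\mathcal C$ at which it is differentiable. The maximizer $w_*$ is then unique. Translate so that $w_*=0$, and normalize the total variation to $1$.

Fix $\epsilon>0$. There is $\eta\in(0,\epsilon]$ such that

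$$d\cdot w\le-5\eta\|w\|\qquad(w\in\operatorname{supp}\boldsymbol\mu,\ \|w\|\ge\epsilon).\tag{11}$$

For bounded $w$ this follows by compactness. For large $w$ it follows from the upper bound on the coordinates. Let $\boldsymbol\mu_\epsilon$ be the restriction of $\boldsymbol\mu$ to $\|w\|\le\epsilon$, and put

$$R=\eta N,\qquad f(\zeta)=\int e^{(Nd+\zeta)\cdot w}d\boldsymbol\mu_\epsilon(w).$$

The function $f$ is entire on $\mathbb C^q$ and satisfies $\|f(\zeta)\|\le e^{\epsilon\|\operatorname{Re}\zeta\|}$.

*Step 2: a lower bound.* We claim that, for arbitrarily large $N$, there is a real $\zeta_0$ with

$$\|\zeta_0\|\le R,\qquad\|f(\zeta_0)\|\ge e^{-\epsilon R}.\tag{12}$$

Otherwise $\|\int e^{Nd'\cdot w}d\boldsymbol\mu_\epsilon\|\le e^{-\epsilon\eta N}$ for all large $N$ and all $\|d'-d\|\le\eta$. We use a classical device of Phragmén. For $b>-\epsilon\eta$,

$$\int\Big(1-\exp\big(-e^{N(d'\cdot w-b)}\big)\Big)d\boldsymbol\mu_\epsilon=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{-kNb}\int e^{kNd'\cdot w}d\boldsymbol\mu_\epsilon\longrightarrow0 .$$

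For all but countably many $b$, the left side tends to $\boldsymbol\mu_\epsilon\{d'\cdot w>b\}$. Hence $\int\varphi(d'\cdot w)\,d\boldsymbol\mu_\epsilon=0$ for every smooth $\varphi$ vanishing on $(-\infty,-\epsilon\eta]$.

Apply this to repeated primitives of $\varphi$ and differentiate in $d'$ at $d$. All moments of the compactly supported measure $\varphi(d\cdot w)\boldsymbol\mu_\epsilon$ vanish, so this measure is zero. Taking $\varphi(0)\neq0$ contradicts $0\in\operatorname{supp}\boldsymbol\mu$.

*Step 3: choice of the exponent.* Take $N$ as in (12), and set $g(\zeta)=f(\zeta)e^{-\epsilon\,\zeta\cdot\zeta/R}$, where the product is bilinear. For real $\zeta',\zeta''$,

$$\|g(\zeta'+i\zeta'')\|\le\exp\Big(\epsilon\|\zeta'\|-\frac{\epsilon\|\zeta'\|^2}{R}+\frac{\epsilon\|\zeta''\|^2}{R}\Big).\tag{13}$$

Let $\|g\|$ attain its maximum $g_*$ over $\mathbb R^q$ at $\zeta_*$, and put $M=\|f(\zeta_*)\|$. By (12) and (13),

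$$M\ge g_*\ge e^{-2\epsilon R},\qquad\|\zeta_*\|\le2R .$$

When $\|\zeta''\|=R$, the bound (13) is at most $e^{5\epsilon R/4}\le g_*e^{4\epsilon R}$. The three-lines theorem, applied along complex lines with real direction, gives

$$\|g(\zeta'+i\zeta'')\|\le g_*e^{4\epsilon\|\zeta''\|}\qquad(\|\zeta''\|\le R).$$

For complex $\zeta$ with $\|\zeta\|\le R$, we also have $\operatorname{Re}\,(\zeta_*+\zeta)\cdot(\zeta_*+\zeta)\le\|\zeta_*\|^2+5R\|\zeta\|$. Therefore

$$\|f(\zeta_*+\zeta)\|\le Me^{9\epsilon\|\zeta\|}.\tag{14}$$

For $\|\zeta\|\ge R$ the same inequality holds, because

$$\|f(\zeta_*+\zeta)\|\le e^{2\epsilon R+\epsilon\|\zeta\|}\le Me^{4\epsilon R+\epsilon\|\zeta\|}.$$

*Step 4: concentration.* Put $\tau=Nd+\zeta_*$, so that $\|\tau/N-d\|\le2\epsilon$. For a multi-index $k\ne0$, apply Cauchy's estimate to (14) on the polydisc of radius $|k|/\epsilon$. With $C_q=e^{9\sqrt q}$ we obtain

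$$\Big\|\int w^ke^{\tau\cdot w}d\boldsymbol\mu_\epsilon\Big\|=\|\partial^kf(\zeta_*)\|\le M(C_q\epsilon)^{|k|}.$$

On the rest of the support, (11) gives $e^{\tau\cdot w}\le e^{-3\epsilon R}\le Me^{-\epsilon R}$.

Suppose that $|G|\le1$ on the support, and that $G$ is holomorphic and bounded by $1$ on the polydisc of radius $r_0>C_q\epsilon$. Expanding $G$ in its Taylor series yields

$$\Big\|\frac1M\int e^{\tau\cdot w}G\,d\boldsymbol\mu-G(0)\frac{f(\zeta_*)}M\Big\|\le\Big(1-\frac{C_q\epsilon}{r_0}\Big)^{-q}-1+e^{-\epsilon R}.$$

Now let $\epsilon\to0$, choosing $N$ each time so large that $\epsilon R\to\infty$. Pass to a subsequence along which the real unit vectors $f(\zeta_*)/M$ converge. None of these choices depends on $G$. ∎

### 6.2 Proof of Proposition 3.2

Take edges and phases for which Propositions 4.2 and 5.1 hold. Suppose that $\mu$ is even, invisible and not concentrated on $Z$.

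For each $\sigma\in\{\pm1\}^q$ with $\sigma_1=1$, parametrize the open orthant with signs $\sigma$ by $x=\sigma e^w=(\sigma_je^{w_j})_j$. Let $\mu_\sigma$ be the restriction of $\mu$ to this orthant, written in the variable $w$. The vector measure $\boldsymbol\mu=(\mu_\sigma)$ is nonzero, and the coordinates are bounded above on its support. Apply Proposition 6.1 with the cone of Proposition 5.1 to obtain $w_*$, $\lambda$ and $\tau_i$.

Fix a parity pattern $\mathsf p$ with odd sum, a frequency $\omega\notin\Xi$ and a phase $\psi\in\{0,\pi/2\}$. Take $n^{(i)}$ from Proposition 5.1 and write $m^{(i)}=m(n^{(i)})$. For large $i$, the integrand of (8) is even and vanishes on $Z$. Equation (8) thus becomes

$$\sum_\sigma\sigma^{\mathsf p}\int e^{\tau_i\cdot(w-w_*)}G_{i,\sigma}(w)\,d\mu_\sigma(w)=0,$$

where

$$G_{i,\sigma}(w)=e^{(m^{(i)}-\tau_i)\cdot(w-w_*)}\operatorname{Re}\big(e^{-i\psi_{n^{(i)}}}F_{\sigma e^w}(\omega_{n^{(i)}})\big).$$

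These functions satisfy the hypotheses of Proposition 6.1, by Proposition 2.1 and because $m^{(i)}-\tau_i\in[0,4]^q$. Divide by $M_i$ and let $i\to\infty$. Using both values of $\psi$, we find

$$\sum_\sigma\sigma^{\mathsf p}\lambda_\sigma F_{\sigma e^{w_*}}(\omega)=0 .$$

The entries $\mathsf p_2,\dots,\mathsf p_q$ are arbitrary, so $\sigma\mapsto\sigma^{\mathsf p}$ runs through all characters of $\{\pm1\}^{q-1}$. Hence $\lambda_\sigma F_{\sigma e^{w_*}}(\omega)=0$ for every $\sigma$ and every $\omega\notin\Xi$.

Some $\lambda_\sigma$ is nonzero. The nonzero input $x=\sigma e^{w_*}$ then produces no output. This contradicts $\|A(L)\|_2=e^{-\alpha L/2}\|A(0)\|_2>0$, and completes the proof of Proposition 3.2 and of Theorem 3.1. ∎

## 7. Equally spaced bins

The hypothesis on the edges in Theorem 3.1(b) cannot be dropped.

**Theorem 7.1.** *Let the bins have equal widths, let $s$ be constant, and let $\beta_2=0$. Take $q\ge5$, any $r\ge1$, and uniformly distributed inputs. There is an infinite-dimensional space of smooth even functions with $C_\infty(y)=0$, simultaneously for all powers and all $\alpha,\gamma,L$. In particular, for the Legendre product basis,*

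$$\sum_{l_1+\dots+l_q\ \mathrm{even}}\big(1-C_\infty(y_{l_1\cdots l_q})\big)=\infty .$$

The same functions are missed at every power and length, so pooling measurements from different settings does not recover them. For $(q,r)=(5,4)$, this system differs from one covered by Theorem 3.1(b) only in the positions of its edges.

The proof uses a dimension count familiar from the theory of holonomic functions [15]. Differential obstructions of a similar kind are known for ridge functions [16].

*Proof.* Let $\Delta$ be the bin width. The spectra carrying the different inputs are translates of one another. There is thus a fixed $g\in L^2$ such that

$$A(0,t)=g(t)P_v(e^{-i\Delta t}),\qquad P_v(\zeta)=\sum_{j=1}^qv_j\zeta^j .$$

Fix $t$ and $t'$. By (4), the function $v\mapsto A(L,t)\overline{A(L,t')}$ is a constant multiple of

$$\Phi=P_v(\zeta)P_v(1/\zeta')\,e^{H},\qquad H=\kappa P_v(\zeta)P_v(1/\zeta)+\kappa'P_v(\zeta')P_v(1/\zeta'),$$

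for suitable complex values of the four parameters $\zeta,\zeta',\kappa,\kappa'$.

Consider the real differential operators

$$\mathcal D=\sum c_{kl}\,v^k\partial_v^l,\qquad|k|,|l|\le D\ \text{ both even},\quad l\ne0 .$$

For large $D$ they form a space of dimension at least $cD^{2q}$. The expression $e^{-H}\mathcal D\Phi$ has real coefficients. It is a polynomial in $v,\kappa,\kappa'$ and a Laurent polynomial in $\zeta,\zeta'$, with all degrees $O(D)$. It therefore lies in a space of dimension $O(D^{q+4})$.

Since $2q>q+4$, some $\mathcal D\ne0$ satisfies $\mathcal D\Phi=0$ for all values of the parameters. This operator depends only on $q$. It commutes with $v\mapsto-v$ and annihilates constants.

Let $\varphi$ be smooth and even, with compact support in the open cube away from the coordinate hyperplanes. With $\mathcal D^*$ the formal adjoint, put

$$y=\frac{(\mathcal D^*\varphi)(v)}{|v_1\cdots v_q|}.$$

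This is a smooth even function of $u$. For uniform $u$, the density of $v$ is $|v_1\cdots v_q|$. Integration by parts gives $E[y]=0$ and

$$E\big[y\,A(L,t)\overline{A(L,t')}\big]=0\qquad\text{for all }t,t'.$$

Integrate over $t$ with $t-t'$ fixed, which is allowed because $\|A(L)\|_2$ is bounded. The result says that the Fourier transform of $E[y\,S_x(\cdot)]$ vanishes. By Proposition 2.2, $y\perp\mathcal X$.

A nonzero differential operator with polynomial coefficients cannot annihilate all test functions on an open set. We therefore obtain infinitely many nonzero $y$ with disjoint supports. Finally, the sum in the theorem is the trace of $1-P_{\mathcal X}$ on the even subspace, and this projector has infinite rank. ∎

## 8. Conclusion

We have determined the functions that one fixed Kerr fibre can represent through its power spectrum. For almost every choice of bin edges and spectral phase, they are exactly the even functions, whatever the power, loss and dispersion. A reference input removes the parity restriction. Equal bin spacing can instead impose infinitely many further constraints, which no increase of power removes.

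Our theorems concern the limit of many readouts. They give no bound on the number of readouts or the size of the weights needed for a given accuracy, and we expect both to be very large at low power. The proof of universality also uses the corners of the encoding mask. Any fixed accuracy on finitely many targets survives a sufficiently small smoothing of the filter, by continuity, but we have not proved density for a smooth filter. Exactly equal spacing with a sech spectrum, or with dispersion, is covered by neither theorem and remains open.
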